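# Quasi-Newton Methods with Error Feedback: The Safe Constant Stepsize of L-BFGS Is $\kappa^{-\Theta(\log m)}$

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper we determine, up to a constant factor in the exponent, how small a constant stepsize L-BFGS needs. Existing analyses, including that of the federated method EF21+L-BFGS, rest on eigenvalue bounds that are exponential in the memory $m$. We prove that if the gradient estimate changes slowly, the L-BFGS matrices have condition number at most $(2m\kappa)^{O(\log 2m)}$ in every dimension, where $\kappa$ is the ratio of the curvature bounds. Error feedback supplies this slow variation. EF21+L-BFGS therefore has an $\mathcal O(1/T)$ nonconvex rate, and a linear rate under the Polyak–Łojasiewicz (PL) condition, with quasi-polynomial constants. Without error feedback the matrices can grow exponentially.

We also prove a matching lower bound. For large $\kappa\ge m^2$ and every stepsize between $\kappa^{-c\log m}$ and $1$, standard L-BFGS with exact gradients diverges on some smooth strongly convex function with condition number $\kappa$. In this range the safe stepsize is $\kappa^{-\Theta(\log m)}$, which is neither exponential nor polynomial.

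## 1. INTRODUCTION

Federated learning is often limited by what clients can upload. Compression with error feedback shortens each message, and curvature information can reduce the number of messages. Wu, Kamzolov and Takáč [21] combine the two by running L-BFGS [13] on the gradient estimates of EF21 [17].

Their theorems concern a constant stepsize, which is controlled by unspecified bounds $\mu_1I\preceq H^t\preceq\mu_2I$ on the L-BFGS matrices. In this work we find out how large these constants must be.

### 1.1. Background

There are $M$ clients, and the problem is

$$\min_{x\in\mathbb R^d}\ f(x):=\tfrac1M\textstyle\sum_{i=1}^M f_i(x).\tag{1}$$

We write $\mathcal F_{\mu,L}$ for the $L$-smooth, $\mu$-strongly convex functions.

The bound $1/\mu_1$ is linear in the memory $m$. The known bounds on $\mu_2$ multiply the norms of $m$ oblique projections, and are of order $\kappa^{\Theta(m)}$ or larger [10, 13, 14]. They lead to exponentially small stepsizes. Section A discusses related work.

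### 1.2. Motivation

For arbitrary curvature pairs, exponential growth does occur. But L-BFGS generates its own pairs, and each step points along $H^tg^t$. When $g^t$ changes slowly, we show that a very large eigenvalue can be made much larger only by using up other large eigenvalues. A memory of $m$ pairs can pay for only $O(\log m)$ successive increases of this kind. Conversely, a suitable strongly convex function forces $\Omega(\log m)$ of them.

Our contributions are the following.

- **A quasi-polynomial eigenvalue bound** (Theorem 5). It holds at every iteration and allows inexact secant pairs.
- **Convergence of EF21+L-BFGS** with quasi-polynomial constants and linear dependence on the inverse contraction parameter (Theorems 6 and 7). The eigenvalue bound fails for compression without error feedback (Proposition 2).
- **A matching divergence theorem** for unmodified L-BFGS (Theorem 1). Together these results determine the safe stepsize and the worst-case complexity of constant-stepsize L-BFGS (Corollary 8).

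## 2. EF21 combined with L-BFGS

### 2.1. Compressors

A map $\mathcal C$ is *$\alpha$-contractive*, for $0<\alpha\le1$, if $\|\mathcal C(x)-x\|^2\le(1-\alpha)\|x\|^2$ for all $x$. Top-$K$ has $\alpha=K/d$. A random map is *$\alpha$-contractive in expectation* if this inequality holds in mean. An example is the Permutation & Partition compressor of [21]. The compressor may depend on the client and the round.

### 2.2. Review of EF21

Client $i$ keeps an estimate $g_i^t$ and uploads only its compressed correction:

$$g_i^{t+1}=g_i^t+\mathcal C\big(\nabla f_i(x^{t+1})-g_i^t\big).\tag{2}$$

We put $g^t=\frac1M\sum_ig_i^t$ and $G^t=\frac1M\sum_i\|g_i^t-\nabla f_i(x^t)\|^2$.

### 2.3. Specification of the algorithm

Fix $0<\lambda_-\le\lambda_+$ and put $\kappa=\lambda_+/\lambda_-$. A pair $(s,y)$ with $s\ne0$ is *accepted* if

$$\lambda_-\|s\|^2\le s^\top y\qquad\text{and}\qquad\|y\|^2\le\lambda_+s^\top y.\tag{3}$$

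The first inequality is the cautious rule of [12, 21]. We impose the second because smoothness of $f$ does not bound a compressed difference $y$ in terms of $s$.

The BFGS update is

$$\Phi(H)=VHV^\top+\frac{ss^\top}{s^\top y},\qquad V=I-\frac{sy^\top}{s^\top y}.$$

It is monotone in $H$, and for $H\succ0$ it has the standard properties [16]

$$\Phi(H)y=s,\qquad\Phi(H)^{-1}\preceq H^{-1}+\frac{yy^\top}{s^\top y},\qquad\det\Phi(H)=\det H\,\frac{s^\top H^{-1}s}{s^\top y}.\tag{4}$$

**Algorithm 1** (EF21+L-BFGS with constant stepsize).
Input: $x^0$, $g_i^0$, $m\ge1$, $\eta>0$ and $\gamma^0\in[1/\lambda_+,1/\lambda_-]$. For $t=0,1,\dots$:

1. Take the accepted pairs among $(s^j,y^j)$ with $\max(0,t-m)\le j<t$.
2. Let the *seed* $\gamma^t$ be $s^\top y/\|y\|^2$ for the newest of them, or $\gamma^0$ if there is none.
3. Obtain $H^t$ by applying their updates to $\gamma^tI$, oldest first.
4. Set $s^t=-\eta H^tg^t$ and $x^{t+1}=x^t+s^t$.
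5. Apply (2) and set $y^t=g^{t+1}-g^t$.

The two-loop recursion computes $H^tg^t$ without forming $H^t$. By (3), $\gamma^t\in[1/\lambda_+,1/\lambda_-]$.

Suppose $M=1$, $\mathcal C$ is the identity, $g^0=\nabla f(x^0)$, $f\in\mathcal F_{\mu,L}$ and $(\lambda_-,\lambda_+)=(\mu,L)$. Then every pair is accepted, and Algorithm 1 is **standard L-BFGS**. The convergence theorems are in Section B.

## 3. Hard Instances

This section states the limits of any analysis. The constructions are in Section C.

### 3.1. Exact gradients

**Theorem 1** *There are absolute constants $c,\kappa_0>0$ with the following property. Let $m\ge2$, $\kappa\ge\max\{m^2,\kappa_0\}$ and*

$$\kappa^{-c\log m}\le\eta\le1.$$

*Then there are $d\le m$, a function $f\in\mathcal F_{\mu,L}$ on $\mathbb R^d$ with $\mu\le1\le L=\kappa\mu$, and a point $x^0$ such that standard L-BFGS with memory $m$, stepsize $\eta$ and $H^0=I$ satisfies $\|x^t\|\to\infty$.*

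The construction exploits the change of seed between iterations. Two steps that decrease part of the matrix for one seed can increase it for another.

### 3.2. Compression without error feedback

**Proposition 2** *Let $M=1$, $f(x)=\frac12\|x\|^2$ on $\mathbb R^2$, $\|x^0\|=1$, $(\lambda_-,\lambda_+)=(\frac12,2)$ and $\gamma^0=1$. Let $m$ be even and $\alpha<1$. Replace (2) by $g^t=\mathcal C^t(\nabla f(x^t))$. For every sufficiently small $\eta$ there are $\alpha$-contractive maps $\mathcal C^t$ for which*

$$\|H^m\|\ge e^{(1-\alpha)(m-1)/8}.$$

## 4. CONCLUSIONS

Along a slowly varying gradient sequence, L-BFGS is much better conditioned than its individual pairs suggest. Error feedback preserves this property under biased compression. The remaining quasi-polynomial loss is unavoidable, even with exact gradients.

These are worst-case results for constant stepsizes. We have not optimized the constants in the exponents, and for small $m$ the classical bounds are numerically better. The exact order when $\kappa$ is much smaller than $m$ remains open. So does the case of a fixed seed, where our upper bound applies but our lower bound does not.

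## References

[1] A. Asl and M. L. Overton. Analysis of limited-memory BFGS on a class of nonsmooth convex functions. arXiv:1810.00292.

[2] A. S. Berahas, M. Jahani, P. Richtárik, and M. Takáč. Quasi-Newton methods for machine learning: forget the past, just sample. *Optim. Methods Softw.*, 37, 2022.

[3] A. S. Berahas, J. Nocedal, and M. Takáč. A multi-batch L-BFGS method for machine learning. *NeurIPS*, 2016.

[4] D. Berg Thomsen, A. Taylor, and A. Dieuleveut. A tight theory of error feedback algorithms in distributed optimization. arXiv:2605.31594.

[5] A. Beznosikov, S. Horváth, P. Richtárik, and M. Safaryan. On biased compression for distributed learning. arXiv:2002.12410.

[6] R. H. Byrd and J. Nocedal. A tool for the analysis of quasi-Newton methods with application to unconstrained minimization. *SIAM J. Numer. Anal.*, 26, 1989.

[7] Y.-H. Dai. Convergence properties of the BFGS algorithm. *SIAM J. Optim.*, 13, 2002.

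[8] L. Ding, Q. Jin, J. Yang, and B. Zhou. On the complexity of BFGS method for smooth convex optimization without strong convexity. arXiv:2608.16009.

[9] B. Goujaud, A. Taylor, and A. Dieuleveut. Provable non-accelerations of the heavy-ball method. arXiv:2307.11291.

[10] R. M. Gower, D. Goldfarb, and P. Richtárik. Stochastic block BFGS: squeezing more curvature out of data. *ICML*, 2016.

[11] D. Li. On the condition number upper bound of the L-BFGS inverse Hessian approximation matrix with a two-sided geometric envelope safeguarding mechanism. arXiv:2607.05836.

[12] D.-H. Li and M. Fukushima. On the global convergence of the BFGS method for nonconvex unconstrained optimization problems. *SIAM J. Optim.*, 11, 2001.

[13] D. C. Liu and J. Nocedal. On the limited memory BFGS method for large scale optimization. *Math. Program.*, 45, 1989.

[14] F. Mannel. A globalization of L-BFGS and the Barzilai–Borwein method for nonconvex unconstrained optimization. arXiv:2401.03805.

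[15] P. Moritz, R. Nishihara, and M. I. Jordan. A linearly-convergent stochastic L-BFGS algorithm. *AISTATS*, 2016.

[16] J. Nocedal and S. J. Wright. *Numerical Optimization*. Springer, 2nd edition, 2006.

[17] P. Richtárik, I. Sokolov, and I. Fatkhullin. EF21: a new, simpler, theoretically better, and practically faster error feedback. *NeurIPS*, 2021.

[18] A. Rodomanov. Global complexity analysis of BFGS. arXiv:2404.15051.

[19] F. Seide, H. Fu, J. Droppo, G. Li, and D. Yu. 1-bit stochastic gradient descent and its application to data-parallel distributed training of speech DNNs. *Interspeech*, 2014.

[20] A. B. Taylor, J. M. Hendrickx, and F. Glineur. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. *Math. Program.*, 161, 2017.

[21] Y. Wu, D. Kamzolov, and M. Takáč. Quasi-Newton methods for federated learning with error feedback. *OPT2025 Workshop*, 2025.

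## Appendix A. Related Work

### A.1. Error Feedback in Federated Learning

Error feedback was introduced in [19]. It prevents the divergence that biased compression can cause [5]. EF21 was analyzed in [17], and tight first-order rates are studied in [4].

The combination with L-BFGS is due to [21]. The stepsize condition there allows a positive step only when $\mu_1>1/2$. We do not use those theorems. Our Theorem 7 combines the new eigenvalue bound with the Lyapunov argument of [17].

### A.2. Quasi-Newton/L-BFGS Method

The uniform eigenvalue argument of Liu and Nocedal [13] underlies the analyses in [2, 3, 15]. Dimension-free bounds that are exponential in $m$ appear in [10] and [14, Lemma 4.1]. Two-sided tests like (3) appear in [11, 14]. By Proposition 2, a bound that uses only (3) must be exponential. We know of no earlier subexponential bound along constant-stepsize trajectories.

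Log-determinant potentials are classical for BFGS with line search [6], and they give global rates in [8, 18]. We use a potential at each of logarithmically many spectral thresholds, in order to control every iteration.

Asl and Overton [1] showed that the standard seed can cause failure on nonsmooth functions. Prescribing a trajectory and then interpolating it is an established way to build counterexamples [7, 9, 20].

## Appendix B. Theory

**Assumption 3** *Each $\nabla f_i$ is $L_i$-Lipschitz, and $f^{\inf}=\inf f>-\infty$. We put $\tilde L=(\frac1M\sum_iL_i^2)^{1/2}$.*

**Assumption 4** (PL) *For some $\mu>0$, $\|\nabla f(x)\|^2\ge2\mu(f(x)-f^{\inf})$ for all $x$.*

Define

$$N=100(m+1)^2\kappa,\qquad Q=N^{12\lceil\log_2m\rceil+4},\qquad\mu_1=\frac1{(m+1)\lambda_+},\qquad\mu_2=\frac Q{\lambda_+}.$$

**Theorem 5** *Let $H^t$ be formed as in Algorithm 1, from arbitrary vectors $y^t$ and arbitrary seeds in $[1/\lambda_+,1/\lambda_-]$. Suppose that, for every $t<T$, the step $s^t$ is a multiple of $H^tg^t$, where $g^t\neq0$ and*

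$$\|g^{t+1}-g^t\|\le\|g^t\|/Q.\tag{5}$$

*Then $\mu_1I\preceq H^t\preceq\mu_2I$ for all $t\le T$.*

With a small stepsize, EF21 maintains (5) automatically.

**Theorem 6** *Let Assumption 3 hold, and let the compressors be $\alpha$-contractive. Suppose $\sqrt{G^0}\le\|\nabla f(x^0)\|/(4Q)$, as happens when the first message is uncompressed. If $\eta\le\alpha\lambda_+/(32\tilde LQ^2)$, then Algorithm 1 satisfies $\mu_1I\preceq H^t\preceq\mu_2I$ for all $t$, and*

$$\frac1T\sum_{t<T}\|\nabla f(x^t)\|^2\le\frac{4(f(x^0)-f^{\inf})}{\eta\mu_1T}.$$

*Under Assumption 4, also $f(x^T)-f^{\inf}\le(1-\eta\mu_1\mu/2)^T(f(x^0)-f^{\inf})$.*

One additional rule covers random compressors and arbitrary initialization.

**Theorem 7** *Let Assumption 3 hold, and let the compressors be $\alpha$-contractive in expectation, conditionally on the past. Erase all stored pairs, including the newest, whenever $\|y^t\|\ge\|g^t\|/Q$. Let $\eta\le\alpha\lambda_+/(4\tilde LQ)$ and $\mathcal L^t=f(x^t)-f^{\inf}+2\eta\mu_2G^t/\alpha$. Then*

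$$\frac1T\sum_{t<T}\mathbb E\|\nabla f(x^t)\|^2\le\frac{2\,\mathbb E\mathcal L^0}{\eta\mu_1T}.$$

*Under Assumption 4, also $\mathbb E\mathcal L^T\le(1-\min\{\eta\mu_1\mu,\alpha/4\})^T\,\mathbb E\mathcal L^0$.*

Call $\eta\in(0,1]$ *safe* if standard L-BFGS converges for every $f\in\mathcal F_{\mu,L}$ with $L/\mu=\kappa$, in every dimension, from every $x^0$ and every $\gamma^0\in[1/L,1/\mu]$.

**Corollary 8** *Let $m\ge2$ and $\kappa\ge\max\{m^2,\kappa_0\}$. For absolute constants $c,c'>0$, every $\eta\le\kappa^{-c'\log m}$ is safe and no $\eta\ge\kappa^{-c\log m}$ is safe. The optimal worst-case iteration count for relative accuracy $\varepsilon\le1/2$, over safe stepsizes, is $\kappa^{\Theta(\log m)}\log(1/\varepsilon)$.*

**Proof** In this range $Q=\kappa^{O(\log m)}$. Apply Theorem 6 with $\alpha=1$, and Theorem 1. For the lower bound on iterations, note that on $\frac12\|x\|^2$ with $H^0=I$ we have $x^t=(1-\eta)^tx^0$. ■

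## Appendix C. Detailed Hard Instances

### C.1. A matrix game

Fix an integer $\ell\ge1$ and a real number $r\ge5^{4\ell}$. A *position* is a matrix function $D(\gamma)=\gamma A+B$ of size $4^\ell$, with $A,B\succeq0$. Initially $D(\gamma)=\gamma I$.

In a *move*, we choose a unit vector $b$ and a seed $\bar\gamma\in\{1,r^3\}$. An opponent then chooses $\nu\in[\bar\gamma/2,2\bar\gamma]$. The new position is given by

$$\Delta=b^\top D(\bar\gamma)b+\nu,\qquad k=\frac{D(\bar\gamma)b}{\Delta},\qquad D^+(\gamma)=(I-kb^\top)D(\gamma)(I-kb^\top)^\top+\nu kk^\top.\tag{6}$$

This is the Joseph form of the Kalman covariance update, with the gain computed for the prior $D(\bar\gamma)$. Note that

$$D^+(1)\preceq D^+(\bar\gamma)=D(\bar\gamma)-\Delta kk^\top\preceq\bar\gamma D(1).\tag{7}$$

**Lemma 9** *We can reach $\|D(1)\|\ge r^\ell$ in fewer than $4^\ell$ moves, each with $\|k\|\le r^2$.*

**Proof** Put $\gamma_j=1$ for even $j$ and $\gamma_j=r^3$ for odd $j$. Define the profiles

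$$\pi_0(\gamma)=\gamma,\qquad\pi_{2i}(\gamma)=r^{i+1}\gamma\ \ (i\ge1),\qquad\pi_{2i+1}(\gamma)=r^{i+3}\ \ (i\ge0).$$

Then $\pi_j(\gamma_j)\ge\gamma_j$. For $j\ge2$,

$$w^2:=\pi_j/\pi_{j-2}\in\{r,r^2\},\qquad\pi_{j-1}(\gamma_j)=r\pi_j(\gamma_j),\qquad\pi_{j-1}(\gamma_{j-1})=r^{-2}\pi_j(\gamma_{j-1}).\tag{8}$$

A *block of level $j$* is a set of coordinates, decoupled in $D$ from all others, with a marked coordinate vector $e$. We require that $h(\gamma)=e^\top D(\gamma)e$ satisfy, for both $\gamma\in\{1,r^3\}$,

$$h(\gamma)\ge5^{-j}\pi_j(\gamma),\qquad h(\gamma_j)\le5^j\pi_j(\gamma_j),\qquad\|D(\gamma)e\|\le4^jh(\gamma).$$

An untouched coordinate has level $0$. A move on it with seed $r^3$ gives $h\ge\nu\|k\|^2\ge\frac29r^3$ and $h(r^3)\le r^3$, with $\|k\|\le1$. This is a block of level $1$.

Let $2\le j\le2\ell$. Take disjoint blocks of levels $j-1$ and $j-2$, with data $(e,h)$ and $(e',h')$. Make a move in the direction $e+we'$ with seed $\gamma_j$.

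Multiplying $b$ by a scalar and $\nu$ by its square leaves $D^+$ unchanged and divides $k$ by that scalar. We therefore compute with $b=e+we'$ and $\nu'=(1+w^2)\nu\le4\pi_j(\gamma_j)$. Put $v=w^2h'+\nu'$. Then

$$v\ge5^{2-j}\pi_j,\qquad v(\gamma_j)\le5^{j-1}\pi_j(\gamma_j).$$

By (8) and $r\ge5^{2j}$, we have $h(\gamma_j)\ge v(\gamma_j)$ and $h(\gamma_{j-1})\le v(\gamma_{j-1})$. Hence

$$\vartheta:=e^\top k=\frac{h(\gamma_j)}{h(\gamma_j)+v(\gamma_j)}\ge\frac12,\qquad(1-\vartheta)h\le\vartheta v\quad\text{at both seeds}.$$

Since $w\ge1$, we also have $\|k\|\le4^{j-1}$. Formula (6) gives

$$h^+=(1-\vartheta)^2h+\vartheta^2v\ge v/4,\qquad h^+(\gamma_j)=\vartheta v(\gamma_j),$$

$$D^+e=(1-\vartheta)De-\vartheta wDe'+\big(\vartheta v-(1-\vartheta)h\big)k.$$

Thus $\|D^+e\|\le2\cdot4^{j-1}\vartheta v\le4^jh^+$. The union of the two blocks, marked by $e$, has level $j$, and other coordinates are unaffected. For unit $b$, the gain has norm at most $2r\cdot4^{j-1}\le r^2$.

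By induction, level $j$ needs at most $2^j$ coordinates and $2^j-1$ moves. At level $2\ell$ we have $h(1)\ge5^{-2\ell}r^{\ell+1}\ge r^\ell$. ■

### C.2. One move takes two L-BFGS steps

Work in dimension $4^\ell+1$, with first coordinate vector $e_0$. Let $H(\gamma)$ be the matrix built from the stored pairs with seed $\gamma$. Call a state *regular* if, for an invertible matrix $F=[p\ \ J]$ with first column $p$,

$$H(\gamma)=pp^\top+JD(\gamma)J^\top\ \text{ for all }\gamma>0,\qquad g=\beta u,\qquad u=F^{-\top}e_0,\qquad\beta>0.$$

The next step is then $s=-\eta\beta p$, whatever the seed. Given $b$, $\bar\gamma$ and $\varepsilon>0$, put

$$z=F^{-\top}\binom{\varepsilon}{b},\qquad\xi=\frac{\eta\varepsilon}{\bar\gamma\|z\|^2},\qquad\omega=1-\xi\varepsilon,\qquad\nu=\bar\gamma\omega^2\|z\|^2.$$

Assume $\omega>0$. Define $\Delta,k,D^+$ by (6), and set

$$u^+=\frac{u-\xi z}{\omega},\qquad J^+=J+\frac\xi\omega pb^\top,\qquad p^+=p-\varepsilon\omega J^+k,\qquad\sigma=\frac{\eta\beta\Delta}{\varepsilon^2\omega}.$$

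**Lemma 10** *Suppose no pair is dropped. Answer $s$ with $y=-\xi\beta z$, and call this a **load** step. The next seed is $\bar\gamma$, and the next step is $s'=-\sigma p^+$, with $y^\top s'>0$. Any answer $y'$ with $s'^\top y'>0$ produces the matrix*

$$V'J^+D^+(\gamma)J^{+\top}V'^\top+s's'^\top/(s'^\top y').\tag{9}$$

*Call the answer $y'=-\sigma u^+$ a **merge** step. If $\sigma<\omega\beta$, it produces a regular state with data $p^+,J^+,D^+$ and $\beta^+=\omega\beta-\sigma$.*

**Proof** Direct substitution gives $s^\top y/\|y\|^2=\bar\gamma$, $u^{+\top}J^+=0$ and $u^{+\top}p=u^{+\top}p^+=1$. The new gradient is $g'=\omega\beta u^+$.

Put $q=p/(\varepsilon\omega)$. Then $Vp=0$ and $VJ=J-pb^\top/\varepsilon=J^+-qb^\top$. After the load, the matrix is therefore

$$H'(\gamma)=(J^+-qb^\top)D(\gamma)(J^+-qb^\top)^\top+\nu qq^\top.$$

It follows that $H'(\bar\gamma)u^+=\frac{\Delta}{\varepsilon\omega}(q-J^+k)$, which gives $s'$. By (4), $y^\top s'=-\eta s^\top g'>0$.

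Since $V's'=0$, we have $V'q=V'J^+k$, and (9) follows. For a merge, $V'J^+=J^+$ and the last term of (9) is $p^+p^{+\top}$. ■

### C.3. Proof of Theorem 1

Take $\kappa_0$ so large that $r:=\kappa^{1/16}\ge10^4$. Set $L=64$ and $\mu=64/\kappa$. Let $\ell\ge0$ be the largest integer with $2\cdot4^\ell\le m$ and $5^{4\ell}\le r$.

Since $m\le r^8$, the number $\ell+14$ is at least an absolute positive multiple of $\log m$. It thus suffices to treat $r^{-\ell-14}\le\eta\le1$.

#### C.3.1. The range $\eta\ge r^{-15}$

In dimension one, $H^t=s^{t-1}/y^{t-1}$. Put $\delta=\eta^2/11$ and $R=10(1-\delta)$. Define

$$(x^0,g^0)=\Big(1+\frac{\eta-\delta}{1+R},\,1\Big),\qquad(x^1,g^1)=(x^0-\eta,\,1-\delta),\qquad(x^{t+2},g^{t+2})=-R\,(x^t,g^t).$$

Here $s^1=y^1=-11(1-\delta)$. So this is a divergent L-BFGS trajectory, with $H^t$ alternating between $1$ and $\eta/\delta$.

We have $0.08<x^1<x^0\le1.1$ and $9<R<10$. Up to scaling, the neighboring points on the line are $(x^1,x^0)$, $(x^0,x^5)$ and $(x^3,x^1)$. The difference quotient of $g$ is $\eta/11$ for the first pair and lies in $[\frac12,19]$ for the other two. The piecewise linear interpolant of $g$ is therefore the derivative of a function in $\mathcal F_{\mu,L}$.

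#### C.3.2. The trajectory for $r^{-\ell-14}\le\eta<r^{-15}$

Put $S=r^{-14}/\eta\in[r,r^\ell]$. We first prescribe the gradients. Section C.3.3 constructs the function.

A step is *idle* if $H^t=I$ and $g=x$ at both endpoints. Then $x^{t+1}=(1-\eta)x^t$ and $y^t=s^t$. Begin with an idle step from any $x^0\ne0$, and repeat the following cycle.

At the start of a cycle, $g=x$ and all stored pairs are idle and parallel to $x$. Rotate and rescale so that $x=e_0$. The state is regular, with $F=I$, $\beta=1$ and $D(\gamma)=\gamma I$.

**Growth.** Play the strategy of Lemma 9 through Lemma 10, with $\varepsilon=r^{-4}$. Stop as soon as $\|D(1)\|\ge S$.

Inductively, $\|F-I\|\le1/r$ and $1-r^{-2}\le\beta\le1$. Indeed, these bounds imply $\nu\in[\bar\gamma/2,2\bar\gamma]$, so the move is legal. Before stopping, $\Delta\le3r^3S$. Each move then:

- changes $F$ by at most $3r^{-2}$;
- changes $\beta$ by at most $7r^{-3}$;
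- contributes at most $13r^{-3}$ to $\sum(\|s\|+\|y\|)$.

There are fewer than $4^\ell\le r/13$ moves, which closes the induction. By (7), we stop with $S\le\|D(1)\|\le r^3S$.

**Jump.** Make one more load. Use $\bar\gamma=1$, a top eigenvector $b$ of $D(1)$, and

$$\varepsilon^2=\eta\|D(1)\|/100\in[r^{-14}/100,\ r^{-11}/100].$$

Here $\|k\|\le1$. Call the points visited so far in this cycle its *cluster*. Its steps satisfy

$$\textstyle\sum(\|s\|+\|y\|)\le r^{-2}.\tag{10}$$

There are at most $2\cdot4^\ell-1<m$ such steps. An idle pair is therefore still stored, and dropping older idle pairs has not changed $H(\gamma)$.

By Lemma 10, the next step has length in $[99,101]$. Prescribe $g=x$ at its endpoint, so that $\|y'-s'\|\le r^{-2}$.

**Flush.** Prescribe $g=x$ for the next $m$ steps. Let $\tilde H^t$ be built from seed $1$ and all pairs from the last idle pair onward, with none dropped. By (7) and (9), $\|\tilde H^t\|\le2r^3S$ just after the jump. An update with $y=s$ maps $H$ to $\Pi H\Pi+I-\Pi$ for an orthogonal projector $\Pi$, so this bound persists.

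The true $H^t$ has seed at most $2$ and omits at most $2\cdot4^\ell$ of these pairs. Each satisfies $\|y\|^2\le2s^\top y$. By (4), applying the omitted pairs to $I$ gives a matrix at least $I/(1+4^{\ell+1})$. Monotonicity, together with $\Phi(aH)\preceq a\Phi(H)$ for $a\ge1$, now gives

$$H^t\preceq2(1+4^{\ell+1})\tilde H^t,\qquad\eta\|H^t\|\le r^{-10}.$$

As $m\le r^8$, the jump endpoint and all flush points have norm in $[95,105]$. After the flush, every stored pair has $y=s$, so $H^t=I$.

**Rest.** Take idle steps until $\|x\|\le30$. This takes more than $m$ steps. The next cycle then starts at a scale between $29$ and $30$ times the present one. Hence $\|x^t\|\to\infty$.

#### C.3.3. Interpolation

A *leg* consists of a cluster and the run of idle steps immediately before it. Along each leg define

$$f^{t+1}=f^t+\tfrac12(g^t+g^{t+1})^\top s^t,$$

starting from the value $\frac12\|x\|^2$. At all other points put $f^t=\frac12\|x^t\|^2$. Write $B_{ij}=f^i-f^j-(g^j)^\top(x^i-x^j)$. We claim that

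$$B_{ij}\ge\tfrac1L\|g^i-g^j\|^2+\mu\|x^i-x^j\|^2\qquad\text{for all }i,j.\tag{11}$$

*Neither point is in a cluster.* Both carry the data of $\frac12\|x\|^2$, so (11) holds.

*One point is in a cluster and the other is outside its leg.* Rescale that cluster to scale one, choosing the larger cluster if there are two. The other point has norm at most $\frac12$ or at least $2$, so $\|x^i-x^j\|\ge0.4$.

By (10), both points satisfy $\|g-x\|\le r^{-2}$ and $|f-\frac12\|x\|^2|\le r^{-4}$. Thus $B_{ij}\ge\frac14\|x^i-x^j\|^2$ and $\|g^i-g^j\|\le2\|x^i-x^j\|$, which gives (11).

*Both points are in one leg.* Let $i<j$. With all indices in $[i,j)$,

$$B_{ji}=\sum_{a<b}(y^a)^\top s^b+\tfrac12\sum_a(y^a)^\top s^a,\qquad B_{ij}=\sum_{a>b}(y^a)^\top s^b+\tfrac12\sum_a(y^a)^\top s^a.$$

Call idle and merge steps *plain*. From $\|F-I\|\le1/r$ and Lemma 10 we have two facts.

- If $a$ is plain, then $\|y^a\|\le1.01\|s^a\|$ and $(y^a)^\top s^b\ge\frac12\|s^a\|\|s^b\|$ for every $b$ in the leg.
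- If $a$ is a load, then $\|y^a\|\le2r^{-4}\|s^a\|$. Each neighbor $a'$ in the leg is plain, with $\|s^a\|\le2\|s^{a'}\|$ and $(y^a)^\top s^{a'}>0$. For the preceding neighbor, positivity holds because the two steps have the same direction.

A negative term must therefore have a load $a$ and $|a-b|\ge2$. Let $a'$ be the neighbor of $a$ on the side of $b$. The negative term has magnitude at most $\frac14\|s^{a'}\|\|s^b\|$. Charge it to the term $(a',b)$ in the same sum, which is charged at most once.

Both sums are consequently at least $\Sigma^2/8$, where $\Sigma$ is the total length of the plain steps in $[i,j)$. Unless this range is a single load, $\|x^i-x^j\|\le5\Sigma$ and $\|g^i-g^j\|\le2\Sigma$. This gives (11).

For a single load, both sums equal $\frac12s^\top y$. We have $s^\top y\ge\|y\|^2$ and $s^\top y\ge r^{-14}\|s\|^2/200$, so (11) holds again.

By [20, Theorem 4], finitely many triples are interpolated by a function in $\mathcal F_{\mu,L}$ if and only if, for all $i,j$,

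$$B_{ij}\ge\frac{\frac1L\|g^i-g^j\|^2+\mu\|x^i-x^j\|^2-\frac{2\mu}L(g^i-g^j)^\top(x^i-x^j)}{2(1-\mu/L)}.$$

This follows from (11), because $L\ge2\mu$ and the inner product equals $B_{ij}+B_{ji}\ge0$.

Apply this to each initial segment of the trajectory. The interpolants share their value and gradient at $x^0$ and have $L$-Lipschitz gradients. By Arzelà–Ascoli, a subsequence converges in $C^1$ on compact sets. The limit belongs to $\mathcal F_{\mu,L}$ and interpolates the whole trajectory. ■

### C.4. Proof of Proposition 2

Put $\phi=\sqrt{1-\alpha}/2$. Let $v_0,v_1,\dots$ alternate between the unit vectors at angles $\pm\phi/2$ from $x^0$. Let $n_j$ be the unit normal to $v_j$ with $n_j^\top v_{j+1}=\sin\phi$.

We arrange that pair $2j$ is $-\sigma_j(v_j,v_{j+1})$ with $\sigma_j>0$, and that odd pairs are rejected. The even pairs pass (3) and give seed $\cos\phi$. The matrix $V$ of pair $2j$ sends $n_j$ to $\pm n_{j+1}/\cos\phi$. After this pair,

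$$H=v_jv_j^\top/\cos\phi+K_jn_{j+1}n_{j+1}^\top,\qquad K_j\ge(\cos\phi)^{-(2j+1)}.$$

Set $g^0=v_0$, $g^{2j+1}=g^{2j}-\sigma_jv_{j+1}$, and

$$g^{2j+2}=v_{j+1}-\frac{\sin\phi}{K_j+\sin\phi\tan\phi}\,n_{j+1}.$$

Then $Hg^{2j+2}$ is a positive multiple of $v_{j+1}$, as required.

The even-indexed estimates do not depend on $\eta$. They lie within $3\phi/2$ of $x^0$, on alternating sides. As $\eta\to0$, the first $m$ steps tend to zero while the odd differences $y^t$ do not. So for small $\eta$ the odd pairs are rejected, and $\|g^t-x^t\|\le2\phi\|x^t\|$.

Let $\mathcal C^t$ send $x^t$ to $g^t$ and be the identity elsewhere. Finally, $\|H^m\|\ge(\cos\phi)^{-(m-1)}\ge e^{(m-1)\phi^2/2}$. ■

## Appendix D. Notations, Lemmas and Proofs

**Normalization.** For Theorem 5, rescale so that $\lambda_+=1$. For an accepted pair, divide $s^t$ and $y^t$ by $\sqrt{(s^t)^\top y^t}$ to obtain $\hat s_t$ and $\hat y_t$. Then

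$$\hat s_t^\top\hat y_t=1,\qquad\|\hat s_t\|^2\le\kappa,\qquad\|\hat y_t\|\le1,\qquad1\le\gamma^t\le\kappa.$$

For a rejected pair put $\hat s_t=\hat y_t=0$. Define

$$V_t=I-\hat s_t\hat y_t^\top,\qquad W_{j,t}=V_{t-1}\cdots V_j,\qquad W_{t,t}=I,\qquad t_-=\max(0,t-m),$$

$$P_t=\sum_{j=t_-}^tW_{j,t}W_{j,t}^\top,\qquad\tau_t=\hat y_t^\top P_t\hat y_t,\qquad u_t=\frac{g^t}{\|g^t\|},\qquad C=(m+1)^2\kappa.$$

We work with $P_t$ because it is independent of the seed, and forgetting a pair can only decrease it.

**Lemma 11** *We have $H^t\succeq I/(m+1)$ and*

$$P_t/(m+1)^2\preceq H^t\preceq\kappa P_t,\qquad I\preceq P_{t+1}\preceq V_tP_tV_t^\top+I.$$

*For accepted $t$,*

$$(\hat s_t^\top P_t^{-1}\hat s_t)(u_t^\top P_tu_t)\le C(u_t^\top\hat s_t)^2.\tag{12}$$

**Proof** By (4), each intermediate matrix in the construction of $H^t$ is at least $I/(m+1)$. Hence $H^t\succeq W_{j,t}W_{j,t}^\top/(m+1)$ for $t_-\le j\le t$. This gives both lower bounds on $H^t$. The upper bound follows from

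$$H^t=\gamma^tW_{t_-,t}W_{t_-,t}^\top+\sum_{j=t_-}^{t-1}W_{j+1,t}\hat s_j\hat s_j^\top W_{j+1,t}^\top.$$

The bounds on $P_{t+1}$ follow from its definition.

Since $\hat s_t$ is parallel to $H^tu_t$, (12) is an equality with $(H^t,1)$ in place of $(P_t,C)$. The comparison between $H^t$ and $P_t$ then gives (12). ■

**The potential.** For a threshold $\Lambda\ge1$ and an $n\times n$ matrix $P\succeq0$, put

$$\Psi(P)=\log\det(I+P/\Lambda),\qquad P_\Lambda=P(I+P/\Lambda)^{-1}\preceq\Lambda I.$$

Both are monotone in $P$, and $\Psi$ is nonnegative and concave.

For $P\succ0$ and a unit vector $u$, write $P|u=P-Puu^\top P/(u^\top Pu)$. This Schur complement satisfies

$$z^\top(P|u)z=\min_{a\in\mathbb R}(z+au)^\top P(z+au),\tag{13}$$

so it is monotone in $P$. The matrix determinant lemma gives

$$\Psi(P|u)=\Psi(P)+\log\frac{u^\top P_\Lambda u}{u^\top Pu}.\tag{14}$$

**Lemma 12** *For $P\succeq0$ we have $\Psi(P+I)\le\Psi(P)+n/\Lambda$. For an accepted pair, with $\tau=\hat y^\top P\hat y$,*

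$$\Psi(VPV^\top)-\Psi(P)\le\sqrt{\kappa\tau/\Lambda}+\kappa\tau/\Lambda,\tag{15}$$

$$\Psi(VPV^\top)-\Psi(P)\le\log\big(\hat s^\top(I+P/\Lambda)^{-1}\hat s\big)\le\log\kappa.\tag{16}$$

**Proof** Concavity gives $\Psi(X)-\Psi(P)\le\operatorname{tr}((\Lambda I+P)^{-1}(X-P))$, which proves the first claim. For $X=VPV^\top$ the trace is

$$-2\hat s^\top(\Lambda I+P)^{-1}P\hat y+\tau\,\hat s^\top(\Lambda I+P)^{-1}\hat s.$$

Since $\|(\Lambda I+P)^{-1}P^{1/2}\|\le1/(2\sqrt\Lambda)$, we obtain (15).

Put $R=I+P/\Lambda$ and $v=\hat y/\|\hat y\|$. The map $V$ fixes $\hat y^\perp$ pointwise, so $VV^\top\succeq I-vv^\top$. Therefore

$$I+VPV^\top/\Lambda\preceq VRV^\top+vv^\top.$$

The kernel of $VRV^\top$ is spanned by $\hat y$, so $\det(VRV^\top+zz^\top)$ is proportional to $(\hat y^\top z)^2$. Taking $z=\hat s$ and using (4) identifies the constant as $\det R\cdot\hat s^\top R^{-1}\hat s$. Now take $z=v$ and use $\|\hat y\|\le1$. ■

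The next lemma is the main step. When $\tau_t$ is large, that update and the next accepted one together remove a large amount of potential.

**Lemma 13** *Assume (5). Let $t<t'\le t+m$ be consecutive accepted indices, with $\|P_t\|\le Q$. Then*

$$\Psi(P_{t'+1})\le\Psi(P_t)+\log\frac{N^3\Lambda}{\tau_t}+\frac{(t'+1-t)n}{\Lambda}.$$

**Proof** First consider any accepted index, and omit subscripts. Write

$$v:=Pu/\sqrt{u^\top Pu}=\beta\hat s-e,\qquad e\perp u.$$

Since $e^\top P^{-1}v=0$, inequality (12) gives

$$1+e^\top P^{-1}e=\beta^2\hat s^\top P^{-1}\hat s\le C.\tag{17}$$

By Cauchy–Schwarz and (13), $ee^\top\preceq(C-1)(P|u)$. The matrix $P'=P|u+ee^\top$ therefore satisfies

$$P'u=0,\qquad VP'V^\top=VPV^\top,\qquad\Psi(P')\le\Psi(P|u)+\log C.$$

The last inequality uses the matrix determinant lemma. Applying (16) to $P'$ yields

$$\Psi(VPV^\top)\le\Psi(P|u)+\log(C\kappa).\tag{18}$$

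Now use this decomposition at index $t$. Put $\tau'=\hat y^\top P'\hat y$ and $j=t'-t$. Then

$$\tau=\hat y^\top(P|u)\hat y+(\beta-\hat y^\top e)^2\le2\tau'+2\beta^2,\qquad P_{t'}\preceq VPV^\top+jI.$$

*Case 1: $\beta^2\ge\tau/4$.* By (17),

$$\hat s^\top(I+P/\Lambda)^{-1}\hat s\le\Lambda\hat s^\top P^{-1}\hat s\le4C\Lambda/\tau.$$

Apply Lemma 12 at $t$ and $t'$. This proves the claim with $4C\kappa$ in place of $N^3$.

*Case 2: $\tau'\ge\tau/4$.* Let $X=\Phi(P)=VP'V^\top+\hat s\hat s^\top$. Because $P'u=0$,

$$(z+au)^\top X(z+au)=(z-\xi\hat y)^\top P'(z-\xi\hat y)+\xi^2,\qquad\xi=\hat s^\top(z+au).$$

As $\hat s^\top u\ne0$, the number $\xi$ ranges over $\mathbb R$. Minimization gives $X|u=P'-P'\hat y\hat y^\top P'/(1+\tau')$. Hence

$$\Psi(X|u)=\Psi(P')+\log\frac{1+\hat y^\top P'_\Lambda\hat y}{1+\tau'}\le\Psi(P)+\log\frac{8C\Lambda}\tau.\tag{19}$$

We transfer this bound to time $t'$. Put $Y=X+jI\succeq P_{t'}$ and $u'=u_{t'}$. By (4), $X\succeq I/2$. Thus

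$$X\preceq Y\preceq(2m+1)X,\qquad Y_\Lambda\preceq(2m+1)X_\Lambda.$$

Also $I/2\preceq Y_\Lambda\preceq Y\preceq6\kappa QI$, and (5) gives $\|u'-u\|\le2m/Q$. So $\|u'-u\|^2\|Y\|\le1/2$. The triangle inequality then gives

$$u^\top Yu\le4u'^\top Yu',\qquad u'^\top Y_\Lambda u'\le4u^\top Y_\Lambda u.$$

Using monotonicity and (14), we obtain

$$\Psi(P_{t'}|u')\le\Psi(Y|u')\le\Psi(X|u)+\log(16(2m+1))+jn/\Lambda.$$

Combine this with (19), and with (18) at $t'$. The total factor is $128(2m+1)\kappa C^2\le N^3$. ■

**Proof of Theorem 5.** By Lemma 11, it suffices to show $\kappa\|P_T\|\le Q$. By induction, assume this bound at all earlier times.

For $\theta\ge1$, let $K(\theta)$ be the largest number of indices $t<T$ with $\tau_t>\theta$ in any $m$ consecutive iterations. We will prove

$$K(N^{12}\theta)\le\tfrac12K(\theta)+1.\tag{20}$$

Take $\Lambda=N\theta$, and fix $0\le a\le b\le T$ with $b-a\le m$. Let $E$ be the span of $\hat s_t,\hat y_t,u_t$ for $a_-\le t<b$. Its dimension is $n\le6m$.

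The corresponding $V_t$ preserve $E$ and act as the identity on $E^\perp$. In particular, $P_t\preceq(m+1)I$ on $E^\perp$ for $a\le t\le b$. We compute all potentials on $E$.

For $a_-\le t\le a$, put

$$\tilde P_t=\sum_{j=a_-}^tW_{j,t}W_{j,t}^\top\preceq P_t.$$

This sequence runs from $I$ to $P_a$ and satisfies $\tilde P_{t+1}=V_t\tilde P_tV_t^\top+I$. Follow it, and then continue along $P_a,\dots,P_b$.

By Lemma 12, each step increases $\Psi$ by at most

$$\sqrt{\kappa/N}+\kappa/N+6m/N\le\frac1{5(m+1)},$$

plus $\log\kappa$ if $\tau_t>\theta$. There are at most $2m$ steps, so the small terms and $\Psi(I)$ total less than $\frac12$. In particular,

$$\Psi(P_a)\le K(\theta)\log\kappa+\tfrac12.\tag{21}$$

Suppose $[a,b)$ contains $k$ indices with $\tau_t>N^{12}\theta$. Select the first, third, fifth, and so on, omitting the last if $k$ is odd. Extend each selected index to the next accepted index. This gives $\lfloor k/2\rfloor$ disjoint segments within $[a,b)$.

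Use Lemma 13 on these segments and the preceding estimate elsewhere. We get

$$0\le\Psi(P_b)\le2K(\theta)\log\kappa+\tfrac12-8\lfloor k/2\rfloor\log N.$$

Thus $8\lfloor k/2\rfloor<2K(\theta)+1$. Both counts are integers, so $k\le K(\theta)/2+1$. This proves (20).

Since $K(1)\le m$, iteration gives $K(\theta)\le2$ at $\theta=N^{12\lceil\log_2m\rceil}$. Apply (21) with this $\theta$ and $a=b=T$. It yields $\|P_T\|\le2\kappa^2N\theta$, and hence $\kappa\|P_T\|\le N^4\theta=Q$. ■

**A descent inequality.** Return to the original scaling. Write $\nabla_t=\nabla f(x^t)$, and suppose $\mu_1I\preceq H^t\preceq\mu_2I$. Smoothness and the polarization identity in the $H^t$ inner product give

$$f(x^{t+1})\le f(x^t)-\frac{\eta\mu_1}2\|\nabla_t\|^2+\frac{\eta\mu_2}2G^t-\Big(\frac1{2\eta\mu_2}-\frac{\tilde L}2\Big)\|s^t\|^2.\tag{22}$$

Here we used $\|g^t-\nabla_t\|^2\le G^t$ and $\|s^t\|^2\le\eta^2\mu_2(g^t)^\top H^tg^t$.

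**Proof of Theorem 6.** If $\nabla_0=0$, the method never moves and the claims are immediate. Otherwise put $\zeta=1/(4Q)$, so that $\eta\tilde L\mu_2\le\alpha\zeta/8$.

We show inductively that $\nabla_t\ne0$, that $\sqrt{G^t}\le\zeta\|\nabla_t\|$, and that (5) holds before time $t$. Given these facts, Theorem 5 bounds $H^t$. Hence

$$\tilde L\|s^t\|\le\tfrac{\alpha\zeta}4\|\nabla_t\|,\qquad\|\nabla_{t+1}\|\ge(1-\tfrac\alpha4)\|\nabla_t\|.$$

Contraction and Minkowski's inequality give

$$\sqrt{G^{t+1}}\le\sqrt{1-\alpha}\,\big(\sqrt{G^t}+\tilde L\|s^t\|\big)\le(1-\tfrac\alpha4)\zeta\|\nabla_t\|\le\zeta\|\nabla_{t+1}\|.$$

Also,

$$\|y^t\|\le\sqrt{G^t}+\sqrt{G^{t+1}}+\tilde L\|s^t\|\le\tfrac94\zeta\|\nabla_t\|\le\|g^t\|/Q.$$

This completes the induction.

Since $\mu_2\zeta^2\le\mu_1/2$, inequality (22) gives

$$f(x^{t+1})\le f(x^t)-\tfrac{\eta\mu_1}4\|\nabla_t\|^2.$$

Summing proves the first rate, and Assumption 4 gives the second. ■

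**Proof of Theorem 7.** Theorem 5 applies between erasures on every sample path, so (22) always holds. Contraction and Young's inequality give

$$\mathbb E_tG^{t+1}\le(1-\tfrac\alpha2)G^t+\tfrac2\alpha\tilde L^2\|s^t\|^2.$$

Put $h=\eta\mu_2\le\alpha/(4\tilde L)$, and add $2h/\alpha$ times this inequality to (22). The coefficient of $\|s^t\|^2$ is nonpositive. Therefore

$$\mathbb E_t\mathcal L^{t+1}\le f(x^t)-f^{\inf}-\frac{\eta\mu_1}2\|\nabla_t\|^2+\Big(1-\frac\alpha4\Big)\frac{2h}\alpha G^t.$$

Summing proves the first claim. Applying Assumption 4 and iterating proves the second. ■
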